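# Nearly Tight Bounds for Grid Scheduling with Random Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Grid Scheduling, $n$ items of integer size are known in advance, bins of integer size at most $M$ arrive online, and every bin that can hold an unpacked item has to be used and paid for. We ask what can be achieved when the bin sizes are independent samples from one distribution. For fixed $M$, the competitive ratio drops to 1 even if the distribution is unknown, but not knowing it is expensive. With a known distribution, the expected excess over the offline optimum is $O(\sqrt n)$. With an unknown distribution and $k$ item sizes, we achieve $O(n^{1-2/(k+8)})$, and we show that $\Omega(n^{1-2/k})$ is unavoidable for even $k\ge6$ and $M\ge10\cdot2^k$. When $M$ varies, ratio $1+\varepsilon$ is achievable with additive term $M^{O(1)}2^{O(1/\varepsilon)}$, but not with additive term $M^{O(1)}2^{o(1/\varepsilon)}$.

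**Keywords:** Online algorithms; stochastic bin packing; Grid Scheduling.

## 1. Introduction

The Grid Scheduling problem [2] exchanges the roles of items and bins in online bin packing. The items are available from the start, and bins of different sizes appear one at a time. A bin can be passed over, free of charge, only if every remaining item is too large for it. The cost of a packing is the total size of the bins it uses.

Against an adversary, no deterministic algorithm has competitive ratio below $5/4$ [2]. Boyar and Ellen [1] determined the ratio exactly for the two item sizes behind this bound and a limited bin size. Their adversary supplies one kind of bin until the algorithm has committed itself, and then switches to other kinds. We ask what remains of the difficulty if the supply never changes, so that bin sizes are drawn independently from a fixed distribution.

One might expect that a short period of observation removes it. The competitive ratio does become 1, but convergence can be extremely slow. Define the *regret* of an algorithm $\mathbb A$ as $E[\mathbb A]-E[\mathrm{OPT}]$. For $n$ items of $k$ different sizes and a fixed maximum bin size $M$, we prove these bounds on the best worst-case regret:

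$$
\begin{array}{ll}
O(\sqrt n) & \text{if the distribution is known,}\\
O(n^{1-2/(k+8)}) & \text{if it is unknown, and}\\
\Omega(n^{1-2/k}) & \text{if it is unknown, $k\ge6$ is even, and $M\ge10\cdot2^k$.}
\end{array}
$$

The last bound holds for infinitely many $n$.

We also give bounds in which $M$ is not a constant. Let $d(\varepsilon,k,M)$ be the infimum of the values $d$ for which some algorithm guarantees
$$E[\mathbb A]\le(1+\varepsilon)E[\mathrm{OPT}]+d$$
without knowing the distribution. There are absolute constants $C,\kappa>0$ such that, for $0<\varepsilon\le1$,
$$
\Big(\frac{\kappa}{\varepsilon k}\Big)^{k/2-1}\;\le\; d(\varepsilon,k,M)\;\le\;\Big(\frac M\varepsilon\Big)^{O(1)}\Big(1+\frac{C}{\varepsilon k}\Big)^{k}.
$$
The lower bound requires $k$ even, $6\le k\le\kappa/\varepsilon$, and $M\ge10\cdot2^k$. If $k$ is unrestricted and the dependence on $M$ is polynomial, the best dependence on $\varepsilon$ is $2^{\Theta(1/\varepsilon)}$. Algorithms may be randomized throughout, and we do not restrict their running time.

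**Random Bins.** Items represent the memory requirements of jobs, and bins represent processors that become idle. If the processors come from a large and stable population, independent sampling is a natural model. Processors with large memories may be much rarer than the others. They still matter, because once the small jobs are finished they are the only ones that can be used. We show that the right choice for the smallest jobs can depend, through a chain of intermediate sizes, on processors that the scheduler has not yet seen.

**Related Work.** Boyar and Favrholdt [2] gave a $13/7$-competitive algorithm for adversarial bins. Epstein, Favrholdt and Levin [5] studied a version with conflicts, including monotone arrival orders. In Zhang's earlier problem [14], every item fits in every bin. The exponential additive term does not arise there (see Section 6). We know of no previous analysis of Grid Scheduling with random bins.

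In classical bin packing with random items, an unknown distribution does not change the exponent of the worst-case regret. Rhee and Talagrand obtained $O(\sqrt n\log^{3/4}n)$ both with [12] and without [13] knowledge of the distribution. For integer sizes and a fixed bin size, $O(\sqrt n)$ is achievable without this knowledge [3, 7]. The same holds for arbitrary sizes when $n$ is known [11].

Several of our tools are standard. Our linear program extends the configuration program of Gilmore and Gomory [6]. Solving a linear program on an initial sample is familiar from online allocation [4]. Cutting an instance at a random offset follows the shifting technique of Hochbaum and Maass [8], and a similar averaging is used for online problems with lookahead [10]. The lower bound ends with Le Cam's two-point argument [9].

**Overview.** Section 2 gives the definitions and the linear program. Section 3 proves the lower bounds. Section 4 establishes properties of optimal packings and treats known distributions. Section 5 shows why some simple algorithms fail. Our main algorithm, Block-Packer, appears in Section 6, and Section 7 sharpens it for fixed $M$. Section 8 lists open problems.

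## 2. Preliminaries

The item sizes are positive integers $s_1<\dots<s_k\le M$. The *volume* $v_j$ is the total size of the items of size $s_j$, and $V=\sum_jv_j$. The bin sizes are independent copies of a random variable $X$ with distribution $\mu$ on $\{1,\dots,M\}$, where $\Pr[X\ge s_k]>0$.

In a *feasible* packing, each arriving bin receives items until no unpacked item fits in it. We write $\mathbb A$ for the cost of an algorithm, and $\mathrm{OPT}$ for the least cost of a feasible packing of the realized sequence. An algorithm knows the items and $M$. Throughout, $0<\varepsilon\le1$.

In a feasible packing, the empty space in a bin is smaller than every item packed later. Hence any set of used bins has total size at most twice the size of its contents, plus $M$. In particular,
$$V\le\mathrm{OPT}\le\mathbb A\le2V+M.\tag{1}$$

It is convenient to design *relaxed* algorithms. A relaxed algorithm initially holds all the items. At any time, it may discard a held item by paying twice its size. It must pay for every bin that is at least as large as its smallest held item, and it may pay for other bins. In a bin it pays for, it packs any set of held items that fits, possibly none. The next lemma is in the spirit of the reduction to thrifty packings in [1].

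**Lemma 1.** *Every relaxed online algorithm can be converted into a feasible online algorithm whose cost is at most $M$ larger on every sequence.*

*Proof.* In each bin, first pack the items chosen by the relaxed algorithm that are still unpacked. Then add unpacked items until none fits. A used bin that the relaxed algorithm does not pay for contains only discarded items. These bins therefore have total size at most twice the discarded volume, plus $M$. ∎

Let $\mu_j$ be the distribution of $X$ given $X\ge s_j$, and let $E_j$ denote expectation under $\mu_j$. Define
$$c_j=E[X\cdot\mathbf 1_{X\ge s_j}],\qquad c_{k+1}=0,\qquad r_j=\frac{c_{j+1}}{c_j},\qquad \pi_j=\frac{E_j[X]}{E_j[s_j\lfloor X/s_j\rfloor]}.$$
Thus $\pi_j\le2$ is the cost per unit of volume of packing size $s_j$ by itself.

A *plan* $P$ has phases $1,\dots,k$. Phase $j$ has a real length $t_j\ge0$ and a rule. For each bin size $b\in[s_j,M]$, the rule chooses a random *configuration*: a multiset of item sizes, each at least $s_j$, with sum at most $b$. The *cost* of the phase is $t_jE_j[X]$. Its *yield* of $s_l$ is $t_j$ times the expected volume of size $s_l$ in the configuration chosen for a bin drawn from $\mu_j$.

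Let $Y_l$ be the total yield of $s_l$. The *charge* of the plan is
$$\mathrm{ch}(P)=\mathrm{cost}(P)+2\sum_l(v_l-Y_l)^+.$$
Let $\mathrm{LP}$ be the least cost of a plan with $Y_l\ge v_l$ for all $l$. This definition makes sense for real volumes. A missing unit of $s_l$ can be supplied in phase $l$ at cost $\pi_l$, so $\mathrm{LP}=\min_P\mathrm{ch}(P)\le2V$. We write $\mathrm{LP}[i,h]$ for this value when only the sizes $s_i,\dots,s_h$ are present.

A relaxed algorithm *follows* a plan by executing its phases in order. In phase $j$, it pays for the next $\lceil t_j\rceil$ bins of size at least $s_j$. For each, it draws a configuration and packs as much of it as it still holds. At the end of the phase, it discards its remaining items of size $s_j$.

**Lemma 2.** *Following $P$ has expected cost at most $(1+\varepsilon)\mathrm{ch}(P)+3kM/\varepsilon$.*

*Proof.* The bins have expected total size at most $Z=\mathrm{cost}(P)+kM$. Let $R_l$ be the volume of size $s_l$ in the configurations drawn. Then $E[R_l]\ge Y_l$ and $\sum_lE[R_l]\le Z$. Since $R_l$ is a sum of independent terms in $[0,M]$, its variance is at most $M\,E[R_l]$.

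The discarded volume of size $s_l$ is $(v_l-R_l)^+$, which has mean at most $(v_l-Y_l)^++\sqrt{M\,E[R_l]}$. The square roots contribute at most $2\sqrt{kMZ}\le\varepsilon Z+kM/\varepsilon$ to the cost. ∎

Given *prices* $y_1,\dots,y_k\ge0$, an item of size $s_l$ has *weight* $y_ls_l$. Let $w_j(b)$ be the largest weight of a configuration allowed for $b$ in phase $j$. The prices are *valid* if $E_j[w_j(X)]\le E_j[X]$ for all $j$. Validity implies $y_j\le\pi_j\le2$.

If a used bin of size $b$ arrives when $s_j$ is the smallest unpacked size, its *slack* is $w_j(b)$ minus the weight of its contents. Slack is nonnegative.

**Lemma 3.** *$\mathrm{LP}$ is the maximum of $y\cdot v$ over valid prices $y$. For valid prices and any feasible online algorithm,*
$$E[\mathbb A]\ge y\cdot v+E[\text{total slack}].$$

*Proof.* A plan is described by the lengths $t_j$ and by variables $z_{j,b,D}\ge0$, one for each allowed configuration $D$, with $\sum_Dz_{j,b,D}=t_j\mu_j(b)$. Cost and yields are linear in these variables. The infimum of $\mathrm{cost}(P)+y\cdot(v-Y)$ over all plans is $y\cdot v$ if $y$ is valid, and $-\infty$ otherwise. The first claim follows by linear programming duality.

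For the second, associate with each arriving bin the quantity $(X-w_j(X))\mathbf 1_{X\ge s_j}$, where $s_j$ is the smallest unpacked size. This quantity is bounded and has nonnegative mean given the past. The algorithm finishes after at most $n/\Pr[X\ge s_k]$ bins in expectation. By optional stopping, the sum of these quantities has nonnegative mean. That sum equals $\mathbb A-y\cdot v-(\text{total slack})$. ∎

## 3. Lower Bounds

We construct two distributions that differ only in their largest bins, which are very rare. The size of these bins determines the price of the largest items. That price passes, undiminished, down a chain of item sizes, and at the bottom it decides how a common bin should be packed.

**Theorem 4.** *There is a constant $Q_0$ such that the following holds for every even $k\ge6$ and every integer $Q\ge Q_0$, with $M=10\cdot2^k$. There are two distributions and a set of items with $k$ sizes and $kMQ^{k/2}\le V\le3kMQ^{k/2}$ such that every online algorithm that is not told the distribution has regret at least*
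$$\frac{V}{2500\,kQ}$$
*on one of them.*

*Proof.* Write $k=2K+2$ and $q=1/Q$, and assume $Q_0\ge10$. The item sizes are
$$S_i=8\cdot4^i\quad(0\le i\le K+1),\qquad L_i=14\cdot4^i\quad(1\le i\le K),$$
so $S_0<S_1<L_1<S_2<\dots<L_K<S_{K+1}$ and $M=5S_K$.

Let $W=7S_{K+1}Q^{K+1}=5.6\,MQ^{k/2}$. Size $S_0$ has volume $W/4$, every other $S_i$ has volume $qW$, and every $L_i$ has volume $(1-q)W$. All the item counts are integers, and $kW/3\le V\le kW/2$.

There is one distribution for each $\rho\in\{1,5/4\}$. We specify it by the shares $b\mu(b)/E[X]$:

| bin size $b$ | $9$ | $L_i$, for $1\le i\le K$ | $\rho S_{K+1}$ (the *top* size) |
|---|---|---|---|
| share | $1-q$ | $(1-q)q^i$ | $q^{K+1}$ |

For $0\le i\le K$, every bin size that is at least $S_{i+1}$ is a multiple of $S_i$. It is also either a multiple of $S_{i+1}$, or $S_{i+1}+3S_i$, or $S_{i+1}+S_i$. So a rule can fill these bins exactly with sizes $S_i$ and $S_{i+1}$, giving $S_{i+1}$ any desired expected fraction of the space up to $4/7$.

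**Prices.** Give $S_1,\dots,S_{K+1}$ the price $\rho$. Give every $L_i$ the price $\beta=(1-q\rho)/(1-q)$, which lies in $[7/8,1]$.

When the smallest size is $S_{K+1}$, only top bins are usable, and the validity condition holds with equality.

Suppose the smallest size is $S_i$ or $L_i$, with $1\le i\le K$. Bins of size $L_i$ make up a fraction $1-q$ of the usable space. Each holds only one item, of weight at most $\beta L_i$, because $8\rho<14\beta$. The other usable bins hold weight at most $\rho$ per unit of space. Since $(1-q)\beta+q\rho=1$, the condition holds.

It remains to price $S_0$. In each case below, we give a rule for the first phase, with yields $f_0$ of $S_0$ and $f_1$ of $S_1$ per unit of cost. The price of $S_0$ is the number $\gamma$ satisfying $\gamma f_0+\rho f_1=1$. Validity follows if the rule always chooses a configuration of maximum weight. Both rules put one item in each bin of size 9 and fill every other bin exactly, so $f_0+f_1=(8+q)/9$.

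**Case I: $\rho=1$.** The rule uses only $S_0$. Then $\gamma=9/(8+q)\ge10/9$ is the highest price, so the rule maximizes weight. While an item of size $S_0$ is unpacked, a bin of size $L_1=56$ that *receives* an item of size $S_1$ has slack at least $32(\gamma-1)>3$.

**Case II: $\rho=5/4$.** The rule puts one $S_1$ and three $S_0$ in a bin of size 56, and fills larger bins with $S_1$. We have
$$f_0+\rho f_1\le\tfrac89(1-q)+\rho q\le1\le\tfrac98(f_0+f_1)\le\tfrac98f_0+\rho f_1.$$
Hence $\beta\le1\le\gamma\le9/8<\rho$. In a bin of size 56, the rule obtains weight $40+24\gamma$, while a configuration without $S_1$ has weight at most $56\gamma$. The difference is $40-32\gamma\ge4$, so the rule maximizes weight. While an item of size $S_0$ is unpacked, a bin of size 56 that *does not receive* an item of size $S_1$ has slack at least 4.

**The cost of OPT.** Consider the following plan.

- The first phase uses the rule above and has cost $W/(4f_0)\le W/3$. It yields all of $S_0$ and some volume $\delta\le qW/3$ of $S_1$.
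- For $1\le i\le K$, the phase of $S_i$ has cost $W$. Each bin of size $L_i$ receives an item of size $L_i$. The larger bins, of total size $qW$, yield $qW-\delta$ of $S_i$ and $\delta$ of $S_{i+1}$.
- The last phase yields $qW-\delta$ of $S_{K+1}$. All other phases have length zero.

The yields equal the volumes, and in every phase the weight of the yield equals the cost. So the plan has cost $y\cdot v\le2V\le kW$. Lemmas 1 and 2, with $\varepsilon=q/(20000k)$, give
$$E[\mathrm{OPT}]\le y\cdot v+\frac{qW}{20000}+80000\,k^2MQ\le y\cdot v+\frac{qW}{10000}.\tag{2}$$
The last step holds for a large enough absolute constant $Q_0$, because $qW\ge MQ^K$ and $K\ge2$.

**The cost of the algorithm.** The share of size 9 shows that $9\le E[X]\le9/(1-q)\le10$. Thus a bin has the top size with probability at most $10q^{K+1}/S_{K+1}=70/W$. Let $T=W/128$. With probability at least $0.45$, none of the first $T$ bins has the top size.

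Condition on this event. The first $T$ bins are then independent, with a distribution that does not depend on $\rho$. The algorithm's treatment of them therefore has the same distribution in both cases. Each has mean size at most 10, and has size 56 with probability at least $9q(1-q)/56\ge q/7$.

For each $t\le T$, Markov's inequality shows that the bins before the $t$-th have total size less than $W/4$ with probability at least $1/2$. When this happens, an item of size $S_0$ is still unpacked. So, in expectation, at least $Tq/14$ of the first $T$ bins have size 56 and arrive while such an item is unpacked.

Each of these bins either receives an item of size $S_1$ or does not. One of the two kinds has expected number at least $Tq/28$. Choose $\rho$ so that this kind has slack at least 3. Lemma 3 gives
$$E[\mathbb A]\ge y\cdot v+0.45\cdot3\cdot\frac{Tq}{28}\ge y\cdot v+\frac{qW}{3000}.$$
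By (2), the regret is at least $qW/5000\ge V/(2500kQ)$. ∎

**Corollary 5.** *Suppose the distribution is unknown.*

1. *For fixed even $k\ge6$ and $M\ge10\cdot2^k$, every algorithm has worst-case regret $\Omega(n^{1-2/k})$ for infinitely many $n$.*
2. *There is a constant $\kappa>0$ such that $d(\varepsilon,k,M)\ge(\kappa/(\varepsilon k))^{k/2-1}$ whenever $k$ is even, $6\le k\le\kappa/\varepsilon$, and $M\ge10\cdot2^k$.*
3. *There is no constant $p$ such that $d(\varepsilon,k,M)\le M^p2^{o(1/\varepsilon)}$ for all $k$ and $M$.*

*Proof.* For fixed $k$, Theorem 4 has $n=\Theta(Q^{k/2})$ and regret $\Omega(Q^{k/2-1})$. This proves the first claim.

Now let $Q_0\le Q\le1/(15000k\varepsilon)$. By (1), $\varepsilon E[\mathrm{OPT}]\le3\varepsilon V\le V/(5000kQ)$, so
$$d(\varepsilon,k,10\cdot2^k)\ge\frac V{5000kQ}\ge\frac{Q^{k/2-1}}{10}.$$
Taking $Q$ as large as possible proves the second claim. For the third, fix $Q\ge\max\{Q_0,4^{p+1}\}$ and take the largest permitted even $k$, which is $\Theta_p(1/\varepsilon)$. With $M=10\cdot2^k$, we get $d/M^p=\Omega_p(2^k)$. ∎

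## 4. Properties of Optimal Packings

Lemma 3 bounds online algorithms only. We first show that knowing the whole sequence is of little help.

**Theorem 6.** $E[\mathrm{OPT}]\ge\mathrm{LP}-\varepsilon(V+M)-8k^2M/\varepsilon$.

*Proof.* Take valid prices with $y\cdot v=\mathrm{LP}$, and fix an optimal packing for each sequence. Let $D_j$ be the sum of $w_j(X)-X$ over the used bins that arrive when the smallest unpacked size is $s_j$. Then $\mathrm{LP}-\mathrm{OPT}\le\sum_jD_j$.

The bins of size at least $s_j$ form a sequence of independent samples from $\mu_j$. Let $T_j$ be the first index in this sequence at which their total size exceeds $2V+M$. The bins counted in $D_j$ are consecutive in the sequence, and all the bins before them are used. By (1), they precede $T_j$.

Let $N_u$ be the sum of the first $u$ values of $w_j(X)-X$ in this sequence, each with its mean subtracted. That mean is nonpositive, so $D_j\le2\max_{u\le T_j}|N_u|$.

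All prices are at most 2, so $|w_j(X)-X|\le X$, and each term has variance at most $M\,E_j[X]$. Wald's identities give
$$E[N_{T_j}^2]\le M\,E_j[X]\,E[T_j]\le2M(V+M).$$
By Doob's $L^2$ inequality, $E[D_j]\le4\sqrt{2M(V+M)}$. Finally, $4k\sqrt{2M(V+M)}\le\varepsilon(V+M)+8k^2M/\varepsilon$. ∎

Following an optimal plan, and applying Lemmas 1 and 2, gives the result for known distributions.

**Corollary 7.** *If $\mu$ is known, there is an algorithm with regret $O(\varepsilon V+k^2M/\varepsilon)$ for every $\varepsilon\in(0,1]$. For fixed $M$, its regret is $O(\sqrt n)$.*

The next two lemmas bound the loss from planning with only some of the sizes in view.

**Lemma 8.** *Partition $\{1,\dots,k\}$ into intervals, called blocks, and let $h(j)$ be the last index in the block of $j$. If phase $j$ of an optimal plan has cost $A_j$, then*
$$\sum_{\text{blocks }[i,h]}\mathrm{LP}[i,h]\le\mathrm{LP}+2\sum_jA_j\frac{c_{h(j)+1}}{c_j}.$$

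*Proof.* For each block, keep its phases of the optimal plan, and delete the sizes of later blocks from their configurations. An item deleted from phase $j$ lies in a bin of size at least $s_{h(j)+1}$. Such bins account for a fraction $c_{h(j)+1}/c_j$ of the cost of the phase, which bounds the yield lost. So the right-hand side bounds the sum of the charges of the resulting plans. ∎

**Lemma 9.** *Fix $g$ and the volumes $v_{g+1},\dots,v_k$. Let $F(x)$ be the value of $\mathrm{LP}[g,k]$ when $s_g$ has volume $x$. Then $F(0)\ge\mathrm{LP}[g+1,k]$ and, for $0\le x\le x'$,*
$$(1-r_g)\pi_g(x'-x)\le F(x')-F(x)\le\pi_g(x'-x).$$

*Proof.* For the upper bound, pack the extra volume by itself in phase $g$.

Now take any valid prices for $s_{g+1},\dots,s_k$, and set $y_g=(1-r_g)\pi_g$. Bounding the items of size $s_g$ and the larger items separately gives
$$E_g[w_g(X)]\le y_gE_g[s_g\lfloor X/s_g\rfloor]+r_gE_g[X]=E_g[X].$$
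So the extended prices are valid, and Lemma 3 gives $F(0)\ge\mathrm{LP}[g+1,k]$. It also follows that optimal prices for $x$ can be chosen with $y_g\ge(1-r_g)\pi_g$. Applying them to $x'$ proves the lower bound. ∎

## 5. Simple Non-Optimal Algorithms

Random bins do not rescue the two greedy rules examined in [1]. In the following examples, there are $s$ items of size $S\ge2$ and $\ell$ items of size $L=2S-1$. We omit lower-order terms.

**Example 1.** Suppose the algorithm prefers one $L$ to two $S$. Let $s=2\ell$, and let bin sizes $L$ and $2S$ be equally likely. The algorithm uses $\ell$ bins for the large items and then $4\ell/3$ bins for the small ones. Since $2\ell$ bins suffice, its ratio is $7/6$.

**Example 2.** Suppose it prefers two $S$ to one $L$. Let $\ell=2s$, and let bin sizes $2S$ and $L+S$ be equally likely. The first $2s/3$ bins take all the small items and $s/3$ large ones, and $5s/3$ more bins are needed. Since $2s$ bins suffice, the ratio is again $7/6$.

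**Example 3.** Suppose it uses the rule of Example 1 until it has seen a bin that can hold its largest item, and only then makes a plan. Add to Example 1 a single item of size $M=4S-3$, and give bin size $M$ probability $\ell^{-2}$. With probability tending to 1, all the other items are packed before planning begins. The ratio remains $7/6$.

Thus an algorithm must sometimes plan for the small items while it is still ignorant of the large bins.

## 6. Block-Packer

Block-Packer divides the sizes into blocks, and it learns about a block only when it is ready to pack it. Long blocks take too long to learn, while every boundary between blocks causes the loss in Lemma 8. Random boundaries balance the two costs.

For a parameter $0<\eta\le\varepsilon$, let $m=\lceil kM^3/(\varepsilon\eta^2)\rceil$. *Sample $j$* consists of the first $m$ bins of size at least $s_j$ in the entire sequence. It is complete no later than sample $j+1$.

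Let $\hat\mu_j$ be the empirical distribution of sample $j$. Let $\hat r_j$ be the fraction of its total size that lies in bins of size at least $s_{j+1}$, with $\hat r_k=0$. The sample is *accurate* if
$$\sum_bb\,|\hat\mu_j(b)-\mu_j(b)|\le\eta.$$
Let $G$ be the event that all the samples are accurate. An *estimated plan* is a plan whose charge is minimum when every $\mu_j$ is replaced by $\hat\mu_j$.

**Lemma 10.** *We have $\Pr[G]\ge1-\varepsilon$. If samples $i,\dots,h$ are accurate, then $|\hat r_j-r_j|\le2\eta$ for $i\le j\le h$, and an estimated plan for the sizes $s_i,\dots,s_h$ has true charge at most $(1+3\eta)^2\,\mathrm{LP}[i,h]$.*

*Proof.* By Cauchy–Schwarz, the square of the error of sample $j$ has mean at most $M^3\sum_b\mathrm{Var}(\hat\mu_j(b))\le M^3/m$. Markov's inequality and a union bound give the first claim.

Write $r_j=E_j[X\mathbf 1_{X\ge s_{j+1}}]/E_j[X]$. Replacing $\mu_j$ by $\hat\mu_j$ changes the numerator and the denominator by at most $\eta$ each, and both denominators are at least 1. This gives the second claim.

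The replacement changes the cost of any plan by at most $\eta\sum_jt_j$. It changes the yields by at most the same amount in total. Under either set of distributions, $\sum_jt_j$ is at most the cost. So the true and estimated charges of every plan are within a factor $1+3\eta$ of each other, which gives the last claim. ∎

Block-Packer is the feasible algorithm that Lemma 1 produces from the relaxed algorithm below. It uses $\eta=\varepsilon^2/(8k^2)$ and the function
$$\varphi(r)=\min\{1,\ \varepsilon(1/r-1)\},\qquad\varphi(0)=1.$$

> Choose $U$ uniformly from $[0,1)$. Let $\hat H_j=\sum_{l\le j}\varphi(\hat r_l)$. Call $j$ a *cut* if the interval $(U+\hat H_{j-1},\,U+\hat H_j]$ contains an integer. This is known once sample $j$ is complete.
>
> Set $i\leftarrow1$. While $i\le k$:
>
> 1. Wait until the first cut $h\ge i$ is known. Meanwhile, pay for all bins of size at least $s_i$ and pack nothing.
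> 2. Follow an estimated plan for the sizes $s_i,\dots,s_h$.
> 3. Set $i\leftarrow h+1$.

The index $k$ is always a cut, so the intervals $[i,h]$ partition $\{1,\dots,k\}$ into blocks.

**Theorem 11.** *For every set of items and every distribution, Block-Packer satisfies*
$$E[\mathbb A]\le(1+O(\varepsilon))\,E[\mathrm{OPT}]+O\Big(\frac{k^7M^4}{\varepsilon^5}\Big)\Big(1+\frac1{\varepsilon k}\Big)^k,$$
*where the implied constants are absolute. The additive term is at most $M^{11}2^{O(1/\varepsilon)}$.*

*Proof.* By (1), outcomes outside $G$ contribute at most $\varepsilon(2V+M)$ to $E[\mathbb A]$. On $G$, Lemma 1 lets us count the cost of the relaxed algorithm instead, plus $M$.

**The cost of waiting.** Suppose $G$ holds and $[i,h]$ is a block. None of $i,\dots,h-1$ is a cut, so $\sum_{j=i}^{h-1}\varphi(\hat r_j)<1$. It follows that
$$\sum_{j=i}^{h-1}\Big(\frac1{\hat r_j}-1\Big)<\frac1\varepsilon.$$
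In particular, each of these $\hat r_j$ exceeds $\varepsilon/2$, so $r_j\ge\hat r_j(1-1/(2k))$ by Lemma 10. The inequality of arithmetic and geometric means gives
$$\frac{c_i}{c_h}=\prod_{j=i}^{h-1}\frac1{r_j}\le2\prod_{j=i}^{h-1}\frac1{\hat r_j}\le\Gamma,\qquad\text{where }\Gamma=2\Big(1+\frac1{\varepsilon k}\Big)^k.$$

The wait for this block costs at most the total size of the bins of size at least $s_i$ that arrive by the time sample $h$ is complete. For a fixed pair $(i,h)$, Wald's identity shows that this total has mean
$$\frac{c_i\,m}{\Pr[X\ge s_h]}\le mM\frac{c_i}{c_h}.$$
Summing over all pairs with $c_i\le\Gamma c_h$ shows that waiting contributes at most $k^2mM\Gamma$.

**The loss at the cuts.** Let $H_j=\sum_{l\le j}\varphi(r_l)$. The function $\varphi$ has Lipschitz constant at most $4/\varepsilon$ on $[0,1]$. So, on $G$, we have $|\hat H_j-H_j|\le8k\eta/\varepsilon=\varepsilon/k$ for all $j$.

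Consequently, if $G$ holds and $h$ is a cut, there is an integer between $U+H_{h-1}-\varepsilon/k$ and $U+H_h+\varepsilon/k$. This has probability at most $\varphi(r_h)+2\varepsilon/k$. Since $\varphi(r_h)c_{h+1}\le\varepsilon(c_h-c_{h+1})$, we obtain, for every $j$,
$$E[\mathbf 1_G\,c_{h(j)+1}]\le\sum_{h\ge j}\Big(\varepsilon(c_h-c_{h+1})+\frac{2\varepsilon}kc_{h+1}\Big)\le3\varepsilon c_j.$$
Apply Lemma 8 on $G$, and the bound $2V$ outside $G$. This gives
$$E\Big[\sum_{\text{blocks}}\mathrm{LP}[i,h]\Big]\le(1+6\varepsilon)\mathrm{LP}+2\varepsilon V.\tag{3}$$

**The cost of following the plans.** The wait for a block $[i,h]$ ends at a stopping time. By then, it is determined whether samples $1,\dots,h$ are accurate, and $G$ implies that they are. The later bins are independent of the past.

If these samples are accurate, Lemmas 2 and 10 bound the conditional expected cost of following the plan by
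$$(1+\varepsilon)(1+3\eta)^2\,\mathrm{LP}[i,h]+3kM/\varepsilon.$$
By (3), following the plans contributes at most $\mathrm{LP}+O(\varepsilon V+k^2M/\varepsilon)$ on $G$.

Altogether, $E[\mathbb A]\le\mathrm{LP}+O(\varepsilon V+k^2mM\Gamma)$, where $m=O(k^5M^3/\varepsilon^5)$. Theorem 6 and $V\le\mathrm{OPT}$ give the first claim. The second uses $k\le M$ and $\Gamma\le2e^{1/\varepsilon}$. ∎

Dividing $\varepsilon$ by a constant gives the upper bound on $d(\varepsilon,k,M)$ stated in the introduction.

If every item fits in every bin, as in Zhang's problem, then $c_1=\dots=c_k$. The proof then holds with $\Gamma=1$, and the additive term is polynomial in $M/\varepsilon$. So the exponential term is caused by bins that are too small for some of the items.

## 7. A Fixed Maximum Bin Size

For fixed $k$, the exponent of $1/\varepsilon$ is $k+O(1)$ in Theorem 11 and $k/2-1$ in Corollary 5. We now show that $k/2$ is the correct leading term. The improvement comes from letting consecutive blocks share one size. By Lemma 9, the price of that size can be estimated without knowing anything about the later block.

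Lookahead-Packer uses $\eta=\varepsilon/4$ and works in stages. As before, we describe a relaxed algorithm and apply Lemma 1.

> Set $i\leftarrow1$. While $i\le k$:
>
> 1. If $\hat r_i\le\varepsilon$, let $g=i$. Otherwise, let $g>i$ be least such that $\hat r_{g-1}\hat r_g\le\varepsilon$. Wait, as in Block-Packer, until $g$ is known.
> 2. Compute an estimated plan for the held items of sizes $s_i,\dots,s_g$.
> 3. If $g=i$, follow the plan and set $i\leftarrow i+1$. Otherwise, follow only its phases $i,\dots,g-1$ and set $i\leftarrow g$.

**Theorem 12.** *For fixed $M$, Lookahead-Packer has regret $O(\varepsilon n+\varepsilon^{-k/2-3})$ for every set of items and every distribution. With $\varepsilon=n^{-2/(k+8)}$, its regret is $O(n^{1-2/(k+8)})$, so its competitive ratio is 1.*

*Proof.* Implied constants may depend on $M$. In particular, $m=O(\varepsilon^{-3})$. As before, outcomes outside $G$ contribute at most $\varepsilon(2V+M)$.

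Consider a stage, and suppose $G$ holds. Each of $\hat r_i,\dots,\hat r_{g-1}$ exceeds $\varepsilon$, and so does the product of any two consecutive ones. Also, $r_j\ge\hat r_j/2$ for these indices. Pairing consecutive factors gives $c_i/c_g\le2^k\varepsilon^{-k/2}$. By the argument in Theorem 11, waiting contributes $O(\varepsilon^{-k/2-3})$.

Let $\Phi$ and $\Phi'$ be the values of $\mathrm{LP}[i,k]$ for the current index $i$ and the held items, before and after a stage. Let $Z$ be the cost of step 3, and put $\Delta=\varepsilon V+1/\varepsilon$. We claim that, if samples $1,\dots,g$ are accurate, then
$$E[Z+\Phi']\le\Phi+O(\Delta),\tag{4}$$
where expectations are conditioned on the history at the end of the wait.

Let $\Lambda$ be the value of $\mathrm{LP}[i,g]$ for the held items, and define $F$ as in Lemma 9. By Lemmas 2 and 10, following the *whole* estimated plan would cost at most $\Lambda+O(\Delta)$ in expectation.

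**Case 1: $g=i$.** Here $r_g\le2\varepsilon$. If the held volume of $s_g$ is $x$, then $\Lambda=\pi_gx$. Lemma 9 gives $\Phi=F(x)\ge\Phi'+(1-2\varepsilon)\Lambda$, and (4) follows.

**Case 2: $g>i$.** Here $r_{g-1}r_g\le2\varepsilon$. Let $x$ be the volume of $s_g$ packed during the stage. Given $x$, the omitted phase would cost at least $\pi_g(v_g-x)$ in expectation, since each unit of volume costs at least $\pi_g$ whether it is packed or discarded. Thus
$$E[Z+\pi_g(v_g-x)]\le\Lambda+O(\Delta).$$

In the phases that are followed, bins of size at least $s_g$ make up at most a fraction $r_{g-1}$ of the expected cost. So $E[x]\le r_{g-1}E[Z]$, and hence $r_gE[x]=O(\Delta)$. Lemma 9 gives $\Phi'=F(v_g-x)\le F(v_g)-\pi_gx+2r_gx$. Therefore
$$E[Z+\Phi']\le\Lambda+F(v_g)-\pi_gv_g+O(\Delta).\tag{5}$$

Now take an optimal plan for all the items held before the stage. Let $A$ be the cost of its phases before $g$, and let $x^*$ be their yield of $s_g$, capped at $v_g$. Keeping these phases, without the sizes above $s_g$, and packing the rest of $s_g$ by itself shows that
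$$\Lambda\le A+\pi_g(v_g-x^*).$$
These phases yield at most $Ac_{g+1}/c_{g-1}=Ar_{g-1}r_g\le2\varepsilon A$ of the sizes above $s_g$. The remaining phases therefore show that $F(v_g-x^*)\le\Phi-A+4\varepsilon A$. By Lemma 9,
$$F(v_g)\le\Phi-A+4\varepsilon A+\pi_gx^*.$$
Substituting the last two displayed inequalities in (5) proves (4).

There are at most $k$ stages, and those to which (4) applies form an initial segment. On $G$, this segment contains every stage. Summing (4) over it, and using $\Phi'\ge0$, shows that step 3 contributes at most $\mathrm{LP}+O(\Delta)$ in total on $G$. Theorem 6 and $V\le Mn$ complete the proof. ∎

## 8. Conclusions and Open Problems

With random bins, Grid Scheduling has competitive ratio 1, but the cost of learning the distribution grows quickly with the number of item sizes. For even $k\ge6$ and fixed $M\ge10\cdot2^k$, the exponent of the optimal regret lies between $1-2/k$ and $1-2/(k+8)$. Its exact value is open.

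Our lower bound uses item sizes that span an exponential range. We do not know whether a superpolynomial additive term is still necessary when $M$ is less than four times the smallest item size, as in [1], but many different item sizes are allowed.

Finally, our upper bounds depend on the bins being independent and identically distributed, so they give no improvement for adversarial sequences. It would be interesting to find a single algorithm that has ratio 1 on random bins and a good competitive ratio on all sequences.
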